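# Proto-differentiability of variational inequalities without canonical perturbations: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that the solution mapping of a variational inequality with differentiable data over a polyhedral convex set is proto-differentiable, provided that all canonical perturbations are among the parameters. We drop this proviso and determine exactly which Jacobians guarantee proto-differentiability for all differentiable data. With $d$ parameters, each $j$-dimensional flat part of the linearized solution cone carries an index in the stable homotopy group $\pi^S_{d-j}$ of spheres. The necessary and sufficient condition is that none of these indices vanish for $j\ge1$. For monotone Jacobians the condition says that the cone has dimension at most $d$, and it is then necessary even for $C^\infty$ data. In general, a cone of dimension $j\ge1$ can satisfy the condition if and only if $\pi^S_{d-j}\neq0$. The sufficiency part extends to closed convex sets with directionally differentiable projection.

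**Keywords:** Proto-differentiability, variational inequalities, sensitivity analysis, ample parameterization, degree theory, stable homotopy.

## 1. Introduction

For a closed convex set $D\subset\mathbb R^n$ and a mapping $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$, let

$$G(u)=\{x\in D\mid -F(u,x)\in N_D(x)\}.\tag{1.1}$$

Optimality conditions and complementarity problems depending on a parameter $u$ take this form. The set $G(u)$ may be empty or contain a continuum, so sensitivity analysis has to work with tangent cones to the graph of $G$.

Rockafellar [1, Theorem 5.6] showed that, for polyhedral $D$ and differentiable $F$, the multifunction $(u,z)\mapsto\{x\mid z-F(u,x)\in N_D(x)\}$ is proto-differentiable, and that its proto-derivative is obtained by solving a linearized variational inequality. He noted that the canonical perturbation $z$ is a restriction, and left open what can be said about (1.1) itself.

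Later work has supplied sufficient conditions. Levy and Rockafellar [2] kept $z$ and replaced $N_D$ by a general proto-differentiable multifunction. Mohammadi, Mordukhovich and Sarabi [3] verified proto-differentiability for a large class of nonpolyhedral normal cone mappings. Dontchev and Rockafellar [4] replaced $z$ by *ample parameterization*, which is surjectivity of $\nabla_uF$. King and Rockafellar [5] used subinvertibility, and Pang [6] and Gowda and Pang [7] used degree theory with the parameter held fixed. More recent formulas for graphical derivatives assume metric subregularity, possibly in a directional form [8], [9]. To our knowledge, no necessary and sufficient condition has been given.

Our aim is to give one in the setting of [1], where $D$ is polyhedral and $F$ is differentiable. Fix the value and the Jacobian of $F$ at a point of the graph. The linearized problem has a piecewise polyhedral solution cone $L$. At each point near which $L$ is an affine subspace, of dimension $j$ say, we define an index in $\pi^S_{d-j}$. For $j=d$ this is a Brouwer degree. Theorem 5.1 states that $G$ is proto-differentiable for every differentiable $F$ with the given value and Jacobian if and only if the index is nonzero at every such point other than the origin. Only finitely many indices need to be examined.

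For a monotone Jacobian the test reduces to $\dim L\le d$ (Theorem 5.2). Without monotonicity, degree theory is not enough: the test can be passed with $\dim L=d-s\ge1$ exactly when $\pi^S_s\ne0$ (Theorem 5.4).

Two restrictions should be kept in mind. Necessity is proved only for polyhedral $D$. Also, the mappings $F$ that establish necessity are differentiable everywhere and $C^\infty$ off the reference point, but their Jacobians need not be continuous there. They are $C^\infty$ everywhere when $\dim L>d$, which covers every failure in the monotone case.

The use of stable homotopy as a degree for maps between spaces of unequal dimension is classical; see Nirenberg [10]. So is the connection between robust zeros and extension problems; see Franek and Krčál [11]. We also use Robinson's normal map [12]. The main new step is the converse in §4, where a vanishing stable index is turned into a perturbation of $F$ alone that removes the solutions.

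## 2. Linearization and the Index

Let $d,n\ge1$. We write $\mathbb B$ for the closed unit ball and $\Pi_C$ for the projection onto a closed convex set $C$, and we put $N_C(x)=\emptyset$ for $x\notin C$. Vectors in $\mathbb R^{d+n}$ are written $w=(\omega,\xi)$, $w'=(\omega',\xi')$.

Fix a point $\bar p=(\bar u,\bar x)$, a vector $\bar f$ with $-\bar f\in N_D(\bar x)$, and a linear mapping $Jw=A\omega+B\xi$. Let $\mathcal F$ be the class of mappings $F$ that are continuous near $\bar p$ and differentiable at $\bar p$, with $F(\bar p)=\bar f$ and $\nabla F(\bar p)=J$.

The upper and lower limits of the sets $t^{-1}(\operatorname{gph}G-\bar p)$ as $t\downarrow0$ are the *contingent cone* and the *derivative cone*. Both are closed and contain $0$. The multifunction $G$ is *proto-differentiable* at $\bar u$ relative to $\bar x$ when they agree, and the common cone is then the graph of $G'_{\bar u,\bar x}$ [1, Proposition 2.2].

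We next collect the topology that will be needed; see [13, §4.2]. The stable group $\pi^S_s$ is the common value of $\pi_{q+s}(S^q)$ for $q\ge s+2$. One has $\pi_0^S=\mathbb Z$ and $\pi^S_s=0$ for $s<0$.

**Definition 2.1.** Let $W$ and $Y$ be Euclidean spaces with $m=\dim Y\ge1$, and let $s=\dim W-m$. Let $\Phi:W\to Y$ be continuous with an isolated zero at the origin. The *link* of $\Phi$ is the map $\Phi/|\Phi|$ on a small sphere about the origin. The *index* $\operatorname{ind}\Phi\in\pi^S_s$ is the class of the iterated suspensions of the link. It is determined up to sign, and it is $0$ if $s<0$.

A null-homotopic link has index zero. For positively homogeneous maps with an isolated zero we shall use three further facts.

**(T1)** The index, up to sign, and the property of having a null-homotopic link are preserved by homotopies through such maps, by positively homogeneous homeomorphisms of $W$, and by linear automorphisms of $Y$.

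**(T2)** The link of $\Phi\times\mathrm{id}$ is homotopic to an iterated suspension of the link of $\Phi$. It therefore has the same index, and it is null-homotopic if the link of $\Phi$ is. A map $(z,y)\mapsto(\gamma(z,y),y)$ has the same index as $\gamma(\cdot,0)$, by the homotopy $(\gamma(z,\lambda y),y)$.

**(T3)** If $s=0$, or if $s\ge1$ and $m\ge s+3$, then index zero implies that the link is null-homotopic. These are the theorems of Hopf and Freudenthal. If $s\ge1$ and $m\le2$, the link is always null-homotopic, since it maps a connected sphere to $S^0$ or a simply connected sphere to $S^1$.

Suppose now that $\Pi_D$ is directionally differentiable at $\bar x-\bar f$, with derivative $\Pi'$. This holds, for instance, if $D$ is polyhedral or semialgebraic. Define

$$R(w)=\xi-\Pi'(\xi-Jw),\qquad L=\{w\mid R(w)=0\}.\tag{2.1}$$

Call $w\in L$ *essential* if there is a subspace $W\subset\mathbb R^{d+n}$ such that the restriction of $R(w+\cdot)$ to $W$ has an isolated zero at the origin with nonzero index.

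**Theorem 2.2.** *Let $D$ be closed and convex, with $\Pi_D$ directionally differentiable at $\bar x-\bar f$. If the essential points are dense in $L\setminus\{0\}$, then for every $F\in\mathcal F$ the multifunction $G$ is proto-differentiable at $\bar u$ relative to $\bar x$, and $\operatorname{gph}G'_{\bar u,\bar x}=L$.*

**Proof.** The set $t^{-1}(\operatorname{gph}G-\bar p)$ is the zero set of

$$R_t(w)=t^{-1}\big[\bar x+t\xi-\Pi_D(\bar x+t\xi-F(\bar p+tw))\big].$$

The projection is nonexpansive and $\Pi_D(\bar x-\bar f)=\bar x$. Hence $R_t\to R$ uniformly on bounded sets, and the contingent cone lies in $L$.

Let $w$ be essential, with subspace $W$, and let $\delta>0$ be small. On the boundary of the disk $w+(\delta\mathbb B\cap W)$, the function $|R|$ has a positive minimum. For all small $t$, the straight-line homotopy from $R$ to $R_t$ therefore has no zero on this boundary. If $R_t$ had no zero in the disk, the link would be null-homotopic, which is impossible. Thus $w$ belongs to the derivative cone. That cone is closed and contains $0$, so it contains $L$. □

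**Example 2.3.** Suppose that $A$ has a right inverse $A^\dagger$, and take

$$W=\{(A^\dagger(\xi'-B\xi'),\xi')\mid\xi'\in\mathbb R^n\}.$$

For $w'\in W$ we have $Jw'=\xi'$, so $R(w+w')=\xi'$ for every $w\in L$. Hence all points of $L$ are essential. This recovers proto-differentiability under ample parameterization. It includes [1, Theorem 5.6], where the parameter is $(u,z)$ and $A=[\nabla_uF,\,-I]$.

## 3. Flat Directions

From now on $D$ is polyhedral. We use the following standard reduction lemma [14, Lemma 2E.4].

**Lemma 3.1.** *Let $P$ be a polyhedral convex set, let $v\in N_P(x)$, and let $C=T_P(x)\cap v^\perp$. For all $(\xi,\pi)$ near the origin,*

$$v+\pi\in N_P(x+\xi)\iff\pi\in N_C(\xi).$$

*Consequently $\Pi_P(x+v+y)=x+\Pi_C(y)$ for all $y$ near $0$.*

For a polyhedral convex cone $C\subset\mathbb R^n$ put

$$R_C(w)=\xi-\Pi_C(\xi-Jw),\qquad Z_C=R_C^{-1}(0)=\{w\mid -Jw\in N_C(\xi)\}.\tag{3.1}$$

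Let $K=T_D(\bar x)\cap\bar f^\perp$ be the critical cone. Lemma 3.1 gives $R=R_K$ and $L=Z_K$.

For $w\in L$ let $K_w=T_K(\xi)\cap(Jw)^\perp$. A second application of the lemma, this time to $K$, gives

$$R(w+w')=R_{K_w}(w')\quad\text{for all }w'\text{ near }0.\tag{3.2}$$

Thus $L-w$ agrees with $Z_{K_w}$ near the origin.

**Definition 3.2.** A point $w\in L$ is *flat* if $Z=Z_{K_w}$ is a linear subspace. In that case we set

$$j(w)=\dim Z,\qquad \operatorname{ind}(w)=\operatorname{ind}\big(R_{K_w}|_{Z^\perp}\big)\in\pi^S_{d-j(w)}.$$

By (3.2), a flat point with nonzero index is essential. The index depends on $w$ only through $K_w$, which is a face of one of the finitely many tangent cones to $K$. So there are only finitely many indices to consider.

**Proposition 3.3.** *(a) The nonzero flat points are dense in $L\setminus\{0\}$. If $L\neq\{0\}$, one of them has $j(w)=\dim L$.*

*(b) If $Z_C$ is a subspace and $w\in Z_C$, then $\pm\xi\in C$, $Jw\perp C$, and $R_C(\cdot+w)=R_C$.*

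**Proof.** (a) The set $L$ is the union of the polyhedral cones

$$\{w\mid\xi\in P,\ -Jw\in K^\circ\cap P^\perp\},$$

where $P$ runs over the faces of $K$. Call these cones the pieces. Let $O$ be an open set meeting $L$, and let $Q$ have the largest dimension among the pieces that meet $O$. Any piece that meets $O$ and does not lie in $\operatorname{span}Q$ intersects $\operatorname{span}Q$ in a set of dimension less than $\dim Q$. We can therefore choose $w\in O\cap\operatorname{ri}Q$ outside all such pieces. Near $w$ the set $L$ equals $\operatorname{span}Q$, so $w$ is flat with $j(w)=\dim Q$. Taking $O=\mathbb R^{d+n}\setminus\{0\}$ gives the second assertion.

(b) Since $\pm w\in Z_C$, we have $\pm\xi\in C$ and $\pm Jw\in C^\circ$. It follows that $\Pi_C(y+\xi-Jw)=\Pi_C(y)+\xi$ for all $y$, which gives the invariance. □

By (b), the restrictions of $R_C$ to any two complements of $Z_C$ differ by a linear change of variables. Any complement may therefore be used to compute the index.

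## 4. Removal of Solutions

In this section $C$ is a polyhedral convex cone for which $Z=Z_C$ is a subspace, of dimension $j$. We assume that $R_C|_{Z^\perp}$ has index zero, and we seek a bounded mapping $h$ such that

$$-Jw-h(w)\in N_C(\xi)\tag{4.1}$$

has no solution.

There are two obstacles. A map whose stable class vanishes need not be null-homotopic. Moreover, a perturbation of $R_C$ need not come from a perturbation of $J$. Lemma 4.1 deals with the first obstacle and Theorem 4.2 with the second.

Multiplying $J$ by a positive constant does not change $Z$. By (T1) it does not change the index either, and $h$ can be rescaled accordingly. We may thus assume $\|J\|<1$. The normal map of the problem is

$$\Psi(\omega,y)=A\omega+\varphi(y),\qquad \varphi(y)=B\,\Pi_Cy+y-\Pi_Cy.$$

Substituting $\Pi_C(\xi-Jw)=\xi-R_C(w)$, we find

$$\Psi(\omega,\xi-Jw)=(I-B)R_C(w).\tag{4.2}$$

Because $I-B$ is invertible, $\Psi$ and $R_C$ differ by linear isomorphisms of the source and the target. In particular, the zero set $\tilde Z$ of $\Psi$ is a $j$-dimensional subspace, and $\Psi$ is invariant under translation by $\tilde Z$.

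**Lemma 4.1.** *Under the assumptions above, if $j\le d$, then the link of $R_C|_{Z^\perp}$ is null-homotopic.*

**Proof.** Let $s=d-j$. If $s=0$, apply (T3). Suppose $s\ge1$, and put

$$V=\operatorname{rge}A,\qquad\rho=\dim V,\qquad\psi=\Pi_{V^\perp}\varphi.$$

The zero set $Y_0$ of $\psi$ is the image of $\tilde Z$ under $(\omega,y)\mapsto y$. On $\tilde Z$ this projection has kernel $\ker A\times\{0\}$. So $Y_0$ is a subspace of dimension

$$j-(d-\rho)=\rho-s,$$

and in particular $s\le\rho$. Also $\rho<n$, because $\rho=n$ would give $Y_0=\mathbb R^n$ and $s=0$.

If $\rho\le n-3$, then $n\ge s+3$, and (T3) gives the conclusion.

Otherwise $V^\perp$ has dimension $1$ or $2$. The space $Y_0^\perp$ has dimension $\dim V^\perp+s$, so by (T3) the link of $\psi:Y_0^\perp\to V^\perp$ is null-homotopic. The subspace $X=(\ker A)^\perp\times Y_0^\perp$ meets $\tilde Z$ only at $0$ and has dimension $n+s$, so it is a complement of $\tilde Z$. The map

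$$(\omega,y)\mapsto(A\omega+\Pi_V\varphi(y),\,y)$$

is a positively homogeneous homeomorphism from $X$ onto $V\times Y_0^\perp$. It transforms $\Psi|_X$ into $\mathrm{id}_V\times\psi$. The conclusion now follows from (T1), (T2) and (4.2). □

**Theorem 4.2.** *Let $C$ be a polyhedral convex cone such that $Z=Z_C$ is a subspace and $R_C|_{Z^\perp}$ has index zero. Then there is a bounded $C^\infty$ mapping $h:\mathbb R^{d+n}\to\mathbb R^n$ for which (4.1) has no solution. If $\dim Z>d$, then $h$ can be taken constant.*

**Proof.** Suppose first that $j>d$. The range of $R_C$ is a Lipschitz image of $Z^\perp$, whose dimension is less than $n$. By (4.2), the range of $\Psi$ has measure zero. Choose a constant $h$ with $-h$ outside this range. If $w$ solved (4.1), then $y=\xi-Jw-h$ would satisfy $\Pi_Cy=\xi$ and $\Psi(\omega,y)=-h$, a contradiction.

Now let $j\le d$. We first reduce to the case where $C$ has interior. Put $E=\operatorname{span}C$. We have $E\ne\{0\}$, since otherwise $R_C(w)=\xi$ and the index is $\pm1$. Consider the problem in $E$ defined by $C$ and the restriction of $\Pi_EJ$ to $\mathbb R^d\times E$. Its solution set is again $Z$. The $E^\perp$-component of $R_C(w)$ is $\Pi_{E^\perp}\xi$, and the map (3.1) for the problem in $E$ is the restriction of $R_C$ to $\mathbb R^d\times E$. By (T2), that problem also has index zero. If $h_E$ removes its solutions, then $h(\omega,\xi)=h_E(\omega,\Pi_E\xi)$ removes those of the original problem. We may therefore assume $E=\mathbb R^n$.

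By Lemma 4.1, there is a continuous map $\tilde R:Z^\perp\to\mathbb R^n\setminus\{0\}$ that agrees with $R_C$ outside the open unit ball. Extend it to $\mathbb R^{d+n}$ so that it is invariant under translation by $Z$. By Proposition 3.3(b), compactness and homogeneity, there are constants $\beta,c_0>0$ with

$$|\tilde R(w)-R_C(w)|\le\beta,\qquad|\tilde R(w)|\ge c_0(1+\operatorname{dist}(w,Z))\quad\text{for all }w.$$

Choose $e$ with $e+\beta\mathbb B\subset C$, and define

$$v(\omega,\xi)=-\tilde R(\omega,\xi-e).$$

By (3.1), the vector $(\xi-e)-R_C(\omega,\xi-e)$ belongs to $C$. Hence

$$\xi+v(w)\in C+e+\beta\mathbb B\subset C\quad\text{for all }w.\tag{4.3}$$

Since $R_C$ and $\operatorname{dist}(\cdot,Z)$ are Lipschitz, there are also constants $\gamma,c>0$ such that

$$|v(w)+R_C(w)|\le\gamma,\qquad|v(w)|\ge c\,(1+\operatorname{dist}(w,Z)).\tag{4.4}$$

As $C$ spans $\mathbb R^n$, Proposition 3.3(b) shows that $J$ vanishes on $Z$. Thus $|Jw|\le\operatorname{dist}(w,Z)$.

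Let $\xi\in C$. The inequality characterizing the projection $\Pi_C(\xi-Jw)$, tested at $\xi$, gives

$$\langle Jw,R_C(w)\rangle\ge|R_C(w)|^2\ge0.$$

Together with (4.4), this yields

$$\langle Jw,v(w)\rangle\le\gamma|Jw|\le(\gamma/c)\,|v(w)|.$$

Let $h$ be a $C^\infty$ mapping within uniform distance $1$ of the bounded continuous mapping $-(\gamma/c+2)\,v/|v|$. Then

$$\langle Jw+h(w),v(w)\rangle\le-|v(w)|<0\quad\text{whenever }\xi\in C.$$

In view of (4.3), the vector $-Jw-h(w)$ is not normal to $C$ at $\xi$. □

## 5. Applications to Variational Inequalities

We can now state the main result. The notation $\mathcal F$, $K$, $L$ is that of §§2 and 3.

**Theorem 5.1.** *Let $G$ be given by (1.1), with $D$ polyhedral and convex. The following conditions are equivalent.*

*(a) Every nonzero flat point $w\in L$ has $\operatorname{ind}(w)\ne0$.*

*(b) For every $F\in\mathcal F$, the multifunction $G$ is proto-differentiable at $\bar u$ relative to $\bar x$, with*

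$$G'_{\bar u,\bar x}(\omega)=\{\xi\in K\mid-A\omega-B\xi\in N_K(\xi)\}.\tag{5.1}$$

*(c) The multifunction $G$ is proto-differentiable at $\bar u$ relative to $\bar x$ for every $F\in\mathcal F$ that is of class $C^\infty$ on $\mathbb R^{d+n}\setminus\{\bar p\}$.*

*If $\dim L>d$, then proto-differentiability fails for some $F\in\mathcal F$ that is of class $C^\infty$ on all of $\mathbb R^{d+n}$.*

**Proof.** Theorem 2.2 and Proposition 3.3(a) show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails at a flat point $w\ne0$. Let $h$ be given by Theorem 4.2 for $C=K_w$. Choose $\delta\in(0,|w|/8)$ so small that, by Lemma 3.1,

$$-J(w+w')-a\in N_K(\xi+\xi')\iff-Jw'-a\in N_{K_w}(\xi')\tag{5.2}$$

whenever $|w'|\le\delta$ and $|a|\le\delta$. Let $\chi:\mathbb R^{d+n}\to[0,1]$ be a $C^\infty$ function that equals $1$ on $\mathbb B$ and is supported in $2\mathbb B$. Put $t_\nu=4^{-\nu}$ and $\varepsilon_\nu=\exp(-1/t_\nu)$, and define

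$$F(\bar p+y)=\bar f+Jy+\sum_{\nu\ge1}t_\nu\varepsilon_\nu\,\chi\Big(\frac{y/t_\nu-w}{\delta}\Big)\,h\Big(\frac{y/t_\nu-w}{\varepsilon_\nu}\Big).\tag{5.3}$$

The $\nu$th term is supported in the shell $\frac34t_\nu|w|\le|y|\le\frac54t_\nu|w|$, and its norm is at most $t_\nu\varepsilon_\nu\sup|h|$. The shells are disjoint. Hence $F$ belongs to $\mathcal F$ and is $C^\infty$ off $\bar p$.

Let $\nu$ be large and $|w'|\le\delta$. Apply Lemma 3.1 to $D$, divide by $t_\nu$, and use (5.2). This shows that $\bar p+t_\nu(w+w')$ belongs to $\operatorname{gph}G$ if and only if

$$-Jw'-\varepsilon_\nu h(w'/\varepsilon_\nu)\in N_{K_w}(\xi').$$

In that case $w'/\varepsilon_\nu$ would solve (4.1), which is impossible. So $w$ is not in the derivative cone.

On the other hand, the sum in (5.3) vanishes at $y=2t_\nu w$. Since $w\in L$, Lemma 3.1 gives $\bar p+2t_\nu w\in\operatorname{gph}G$ for large $\nu$. So $w$ is in the contingent cone, and (c) fails.

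Finally, suppose $\dim L>d$. Proposition 3.3(a) supplies a nonzero flat point with $j(w)>d$. Its index is zero, and $h$ can be taken constant. The derivatives of order $k$ of the $\nu$th term in (5.3) are then $O(\varepsilon_\nu t_\nu^{1-k})$. This tends to zero faster than any power of $t_\nu$, so $F$ is $C^\infty$ at $\bar p$ as well. □

With one parameter, condition (a) says that $L\setminus\{0\}$ is a finite union of rays, possibly empty, and that $R$ has nonzero Brouwer degree on a small disk transverse to each ray.

In the monotone case the topology disappears for any number of parameters. This case includes the Kuhn–Tucker systems of convex programs with $C^2$ data.

**Theorem 5.2.** *Let $D$ be polyhedral and convex, and suppose $\langle B\xi,\xi\rangle\ge0$ for all $\xi$. Then conditions (a)–(c) of Theorem 5.1 are equivalent to each of the following.*

*(d) $\dim L\le d$.*

*(e) The multifunction $G$ is proto-differentiable at $\bar u$ relative to $\bar x$ for every $F\in\mathcal F$ of class $C^\infty$.*

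**Proof.** Condition (b) implies (e), and (e) implies (d) by the last assertion of Theorem 5.1. It remains to derive (a) from (d).

Fix a flat point, let $C$ be its cone $K_w$, and put $Z=Z_C$. Consider the linear map

$$\Theta:Z\to\mathbb R^d,\qquad\Theta(\omega,\xi)=\omega-A^T\xi.$$

If $(\omega,\eta)\in\ker\Theta$, then Proposition 3.3(b) gives $\pm\eta\in C$ and $A\omega+B\eta\perp C$. Therefore

$$|A^T\eta|^2+\langle B\eta,\eta\rangle=0.$$

It follows that $\omega=A^T\eta=0$ and $(B+B^T)\eta=0$, so $B^T\eta=-B\eta$ is orthogonal to $C$. Thus $\ker\Theta=\{0\}\times V_0$ for a subspace $V_0\subset C$, and

$$J(\omega,\xi)\perp V_0\quad\text{for all }\omega\in\mathbb R^d,\ \xi\in C.\tag{5.4}$$

Let $C'=C\cap V_0^\perp$, so that $C=C'+V_0$. Let $B'=B+AA^T$. For $\theta\in\mathbb R^d$ define

$$\Phi_\theta(\xi)=\xi-\Pi_{C'}(\xi-A\theta-B'\xi).$$

If $\Phi_\theta(\xi)=0$, then $-J(\theta+A^T\xi,\xi)\in N_{C'}(\xi)$. By (5.4), the point $(\theta+A^T\xi,\xi)$ then belongs to $Z$. For $\theta=0$ this forces $\xi\in V_0\cap C'=\{0\}$, so $\Phi_0$ vanishes only at the origin.

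Replace $B'$ in $\Phi_0$ by $(1-\lambda)B'+\lambda I$, which is positive definite for $0<\lambda\le1$. This deforms $\Phi_0$ to the identity without creating zeros, so $\Phi_0$ has degree $1$. Since $\Phi_0$ is positively homogeneous and $\Phi_\theta-\Phi_0$ is bounded, every $\Phi_\theta$ has a zero. Thus $\Theta$ is onto, and

$$\dim Z=d+\dim V_0.$$

Condition (d) now gives $V_0=\{0\}$. Then $\{(A^T\xi,\xi)\mid\xi\in\mathbb R^n\}$ is a complement of $Z$, and $R_C$ coincides on it with $\Phi_0$. The index is therefore $\pm1$. □

**Example 5.3.** Let $d=1$, $D=\mathbb R^2_+\times\mathbb R$, $\bar p=0$, $\bar f=0$, and

$$J(\omega,\xi)=(\xi_1+\xi_2,\ \xi_1+\xi_2,\ \omega).$$

The matrix $B$ is positive semidefinite and $L$ is the $\xi_3$-axis. By Theorem 5.2, every $F\in\mathcal F$ gives a proto-differentiable $G$. One such mapping is

$$F(u,x)=\big(x_1+x_2-x_3^2,\ \ x_1+x_2-x_3^2+\sigma(x_3),\ \ u\big),$$

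where $\sigma$ is any $C^\infty$ function that vanishes to infinite order at $0$ and is positive elsewhere. Here $G(0)=\{(\tau^2,0,\tau)\mid\tau\in\mathbb R\}$, and $G(u)=\emptyset$ for $u\ne0$.

The parameterization is not ample, and $\bar x$ is not an isolated solution. At $u=0$ and $x=(0,t^2,t)$, the residual $\operatorname{dist}(-F(u,x),N_D(x))$ equals $\sigma(t)$, while the distance to $\operatorname{gph}G$ is at least $t^2$. So metric subregularity fails, as does every Hölder error bound, even along the direction $(0,0,0,1)\in L$.

The last theorem shows that the higher homotopy groups cannot be eliminated from Theorem 5.1.

**Theorem 5.4.** *Let $d,j\ge1$. There exist $n$, a polyhedral convex set $D\subset\mathbb R^n$, and data $(\bar p,\bar f,J)$ that satisfy the conditions of Theorem 5.1 with $\dim L=j$ if and only if $\pi^S_{d-j}\neq0$. Every nonzero element of $\pi^S_{d-j}$ occurs, up to sign, as an index for such data.*

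**Proof.** If such data exist, Proposition 3.3(a) gives a nonzero flat point with $j(w)=j$. Its index is a nonzero element of $\pi^S_{d-j}$.

Conversely, let $s=d-j\ge0$ and $0\ne\alpha\in\pi^S_s$. Put $q=s+3$, and represent $\alpha$ by a map $S^{q+s-1}\to S^{q-1}$.

Consider the vector lattice of functions on $S^{q+s-1}$ generated by the linear forms. It interpolates arbitrary values at any two points: linear forms suffice for linearly independent points, and combinations of their positive parts suffice for antipodal points. By the lattice form of the Stone–Weierstrass theorem, it is uniformly dense in the continuous functions. We thus obtain a map $g:\mathbb R^{q+s}\to\mathbb R^q$ with an isolated zero of index $\alpha$, built from linear forms by finitely many linear operations and positive parts.

Introduce one variable for each positive part. Then there are a linear map $\ell$ and linear forms $\ell_1,\dots,\ell_k$ such that $g(z)=\ell(z,y)$, where $y\in\mathbb R^k$ is determined recursively by

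$$y_i=\big(\ell_i(z,y_1,\dots,y_{i-1})\big)_+.$$

Take $D=\mathbb R^q\times\mathbb R^k_+$, $\bar p=0$ and $\bar f=0$, so that $K=D$. Write $\omega=(\omega_1,\omega_2)\in\mathbb R^s\times\mathbb R^j$, $\xi=(\zeta,y)$ and $z=(\omega_1,\zeta)$. Define

$$Jw=\big(\ell(z,y),\ y_1-\ell_1,\ \dots,\ y_k-\ell_k\big).$$

Then

$$R(w)=\big(\ell(z,y),\ y_1-(\ell_1)_+,\ \dots,\ y_k-(\ell_k)_+\big).$$

This does not depend on $\omega_2$, and it vanishes only when $z=0$ and $y=0$. Hence $L$ is the $j$-dimensional $\omega_2$-space, and all its points are flat.

The triangular substitution $y'_i=y_i-(\ell_i)_+$ is a positively homogeneous homeomorphism of the $(z,y)$-space. It turns $R$ into a map $(\gamma(z,y'),y')$ with $\gamma(\cdot,0)=g$. By (T1) and (T2), every point of $L$ has index $\pm\alpha$. □

The groups $\pi^S_s$ for $s=1,\dots,6$ are $\mathbb Z/2$, $\mathbb Z/2$, $\mathbb Z/24$, $0$, $0$, $\mathbb Z/2$ [15]. So, provided $\dim L\ge1$, a Jacobian that guarantees proto-differentiability can have $d-\dim L$ equal to $1$, $2$, $3$ or $6$, but never $4$ or $5$.

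The first such case, $d=2$ and $j=1$, comes from the Hopf map. In these examples $\dim L<d$, so any $n$-dimensional disk can be moved off $L$ by an arbitrarily small translation. Every Brouwer degree of $R$ on such a disk is therefore zero, and a degree argument cannot detect the solutions.

We close by comparing Theorem 5.1 with the results that assume metric subregularity [8], [9]. Subregularity is a property of an individual mapping $F$. It can hold when the Jacobian fails our test, as it does for every affine $F$ over a polyhedral set. Example 5.3 shows that it can also fail when the test is passed. Theorem 5.1 settles what the value and the Jacobian alone guarantee for differentiable $F$, which is the class considered in [1]. If $F$ is required to be continuously differentiable, condition (a) remains sufficient, but we have proved its necessity only when $B$ is monotone or $\dim L>d$.
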